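# A trichotomy for sparse linear algebra in high-dimensional GLMMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a generalized linear mixed model (GLMM) requires repeated computations with a large sparse precision matrix. Conjugate gradient (CG) methods are fast on well connected designs, but slow down under nesting, interactions and random slopes. We determine which model formulas admit a sparse Cholesky factor, exact or approximate, for every design and all variance parameters. There are three types. Nested formulas have sparse exact factors. Formulas that cross two hierarchies do not, but they have approximate factors, computable in nearly linear time, with which CG converges at a dimension-free rate. Every other formula has designs with $p$ coefficients on which a triangular preconditioner, under any ordering, needs $\Omega(p^2)$ entries to improve on the effective condition number of diagonal scaling by more than a factor $O(p^\varepsilon)$. This bound is unconditional, and it also limits Vecchia and Gaussian variational approximations. For the same formulas, the mixed model equations are as hard as general sparse linear systems. Three crossed factors, or two with one random slope, already belong to this last type.

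## 1 Introduction

In a GLMM with $N$ observations and $p$ coefficients, much of the computing time is spent on the matrix

$$Q=T+V^T\Omega V. \tag{1}$$

Here $T$ is the prior precision, $V$ is the sparse design matrix, and $\Omega$ is a diagonal matrix of weights. Gibbs samplers draw Gaussian vectors with precision $Q$, while variational and Laplace methods solve linear systems in it. Both $T$ and $\Omega$ change between iterations, so one would like guarantees that are uniform in them.

Pandolfi, Papaspiliopoulos and Zanella (2024), hereafter PPZ, compare the two standard tools. They give numerical evidence that sparse Cholesky factorization has cubic cost on random crossed designs. They also prove that diagonally preconditioned CG has a bounded effective condition number on random two-factor designs.

They report three difficulties. CG slows down when nested factors, slopes or interactions are added. Incomplete Cholesky preconditioners do not reduce its overall cost. Finally, they could not adapt the sparse approximate factorizations used for Gaussian processes.

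We ask which of these difficulties can be removed. The answer can be read from the model formula. Call two terms *crossed* if neither is nested in the other. The worst-case behaviour is as follows.

| Type | Formula | Exact factor | Approximate factor | Solving $Q\theta=b$ |
|---|---|---|---|---|
| I | No crossed terms | $O(p)$ entries | Not needed | Linear time |
| II | Some crossed terms, but no three pairwise crossed and no slope on a crossed term | $\Theta(p^2)$ entries | Nearly linear size, condition number at most $2$ | Nearly linear time |
| III | All others | $\Theta(p^2)$ entries | $\Omega(p^2)$ entries to gain more than $O(p^\varepsilon)$ over diagonal scaling | As hard as general sparse systems |

The first row is classical. Most of our work goes into the lower bound on approximate factors in the third row.

Section 2 recalls the algorithms and Section 3 defines the three types. Section 4 proves the cubic cost observed by PPZ. Section 5 contains the main results, and Section 6 applies them to posterior approximation. Sections 7 and 8 discuss related work and limitations. Proofs are in the Appendix.

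## 2 Review of triangular preconditioning

We write $n_A$ for the number of non-zero entries of a matrix $A$, $\|x\|$ for the Euclidean norm, and $\|x\|_Q^2=x^TQx$. Costs count arithmetic operations.

### 2.1 Cholesky factorization

A *triangular factor* is an invertible matrix $L$ that is lower triangular under some ordering of the coefficients. It is *exact* if $Q=LL^T$.

The structural non-zeros of the exact factor are determined by the ordering and by the graph of $Q$. They define a chordal supergraph of that graph. The cost of the factorization is of the order of the sum of the squared column counts.

Many methods replace $Q$ by $LL^T$ for a sparser triangular factor. Examples are Jacobi scaling, where $L=\operatorname{Diag}(Q)^{1/2}$, symmetric over-relaxation, incomplete and randomized Cholesky factorization, and Vecchia approximation.

### 2.2 Conjugate gradient

Let $\mu_1\le\dots\le\mu_p$ be the eigenvalues of $L^{-1}QL^{-T}$. As in PPZ, the *effective condition number* is

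$$\kappa_{s+1,p-r}(L)=\mu_{p-r}/\mu_{s+1}.$$

It ignores $s$ small and $r$ large outliers.

We say that $\tilde\theta$ solves $Q\theta=b$ to accuracy $\delta$ if $\|\tilde\theta-Q^{-1}b\|_Q\le\delta\|Q^{-1}b\|_Q$. Preconditioned CG achieves this in $O(\kappa_{1,p}(L)^{1/2}\log(2/\delta))$ iterations, each of cost $O(N+n_L)$. Adding $\mathcal N(0,Q)$ noise to $b$, which costs $O(N)$, turns the solver into a sampler for $\mathcal N(Q^{-1}b,Q^{-1})$.

## 3 Mixed model formulas

**Model 1.** A *formula* consists of distinct sets $S_0=\emptyset,S_1,\dots,S_K$ of categorical variables, called *terms*, and integers $D_k\ge1$. In observation $i$, the variables of $S_k$ take a joint value $g_k(i)$, called the *level* of term $k$. The linear predictor is

$$(V\theta)_i=\sum_{k=0}^K w_{i,k}^T\,\theta_{k,g_k(i)},$$

where the covariate vector $w_{i,k}\in\mathbb R^{D_k}$ has first entry $1$. Each level thus has an intercept and $D_k-1$ slopes. Term $0$ carries the fixed effects.

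Nesting and interaction are both expressed by inclusion. For example, lecturers within departments give the terms $\{\text{dept}\}\subset\{\text{dept},\text{lecturer}\}$.

Two terms are *crossed* if neither contains the other. A formula is of:

- **type I** if no two terms are crossed;
- **type III** if three terms are pairwise crossed, or if a term with a slope is crossed with another term;
- **type II** otherwise.

A model for students within cohorts who rate lecturers within departments is of type II. It remains so after adding fixed effects and a student–lecturer interaction with slopes. The two basic formulas of type III, both with $D_0=1$, are

$$\texttt{(1|a)+(1|b)+(1|c)}\qquad\text{and}\qquad\texttt{(1+x|a)+(1|b)}. \tag{2}$$

### 3.1 Design assumptions

The formula is fixed, and constants may depend on it. A *design* assigns values to the variables and covariates. Only observed levels are kept, so $p=O(N)$.

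An *instance* consists of a design, a non-negative diagonal $\Omega$, and a block diagonal $T$ with one positive definite block per level. The fixed-effect block may be only semidefinite, provided that $Q$ is positive definite. We assume no balance or connectivity.

## 4 Exact factorization with crossed designs

PPZ ask for a proof that Cholesky factorization has cubic cost on random designs. The following result covers their three simulation regimes.

**Theorem 1.** *Consider $K\ge2$ crossed random intercepts with $G$ levels each. Let each of the $G^K$ cells be observed independently with probability at least $20G^{1-K}$. With probability $1-e^{-\Omega(G)}$, every ordering gives at least $G^2/32$ structural non-zeros and cost $\Omega(G^3)$.*

*Consequently, every formula of type II or III has designs with $N=O(p)$ on which every ordering gives $\Omega(p^2)$ structural non-zeros and cost $\Omega(p^3)$.*

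The proof is a separator argument, as in Lipton, Rose and Tarjan (1979). Such an argument cannot tell whether the fill is numerically important. That question is what separates types II and III.

## 5 Approximate factorization and CG convergence

### 5.1 Two hierarchies

**Theorem 2.** *For a formula of type I, every instance has an exact factor with $n_L=O(p)$, computable in time $O(N)$.*

*For a formula of type II, there is a randomized algorithm with the following property. Given any instance and an upper bound $\kappa_0$ on the condition number of $Q$, it runs in time $N\operatorname{polylog}(N\kappa_0)$. With probability $1-O(1/N)$, it returns a triangular factor with*

$$n_L\le N\operatorname{polylog}N,\qquad \kappa_{1,p}(L)\le2.$$

For type II formulas, CG therefore needs $O(\log(2/\delta))$ iterations on every design. In particular, the small eigenvalues that PPZ trace to nesting can be removed at nearly linear cost.

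The reason is that hierarchical centering (Gelfand, Sahu and Carlin, 1995), applied with opposite signs in the two hierarchies, turns the crossed part of $Q$ into a graph Laplacian. Approximate Gaussian elimination is available for Laplacians (Kyng and Sachdeva, 2016).

### 5.2 Three crossed terms, or a crossed slope

Our main result shows that Theorem 2 extends to no other formula.

**Theorem 3.** *Fix a formula of type III and $\varepsilon\in(0,1)$. There are a constant $\gamma>0$ and a sequence of designs, with $p\to\infty$ and $N=O(p)$, with the following property. For every $\tau\ge1$ there is a diagonal $T$ such that $Q=T+\tau V^TV$ satisfies:*

*(a) Jacobi scaling gives $\kappa_{5,p}\le\tau/\gamma$.*

*(b) For every triangular factor $L$, and all integers $s,r\ge0$ with $(s+1)\,n_L\le\gamma p^2$ and $r\le\gamma p$,*

$$\kappa_{s+1,p-r}(L)\ \ge\ \mu_{p-r}\cdot\frac1p\sum_{j>s}\frac1{\mu_j}\ \ge\ \gamma\,\tau\,p^{-\varepsilon}. \tag{3}$$

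*For the two formulas in (2), one can take $T=I$.*

The ordering, the sparsity pattern and the entries of $L$ may all depend on $Q$, and may be found with unlimited computation. Since a dense factor is exact, the quadratic threshold is optimal up to a constant. By (a), the bound in (3) is optimal up to $O(p^\varepsilon)$.

For the formulas in (2), an integer $\tau$ corresponds to unit variances with $\tau$ replicates of each observation. Taking $\tau=\lceil p^{2\varepsilon}\rceil$ shows that the obstruction occurs with unit variances and $O(p^{1+2\varepsilon})$ observations.

The idea of the proof is as follows. A triangular factor generates $\theta$ one coordinate at a time, and a sparse factor lets each coordinate depend on few previous ones. We construct a posterior with few directions of large variance. Seen only through sparse linear combinations, however, it appears to have many more. Whichever coordinates are generated first, a sparse factor must treat too many of them as free.

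**Remark 1.** A common estimate for the number of CG iterations is $s+r+\kappa_{s+1,p-r}^{1/2}$. For $\tau=p^3$, Theorem 3 shows that this estimate, multiplied by $n_L$, is $\Omega(p^2)$ for every $L$, $s$ and $r$.

The theorem does not bound the actual number of iterations, because CG can exploit repeated eigenvalues. In fact, on our instances with $T=I$, unpreconditioned CG needs only $O(\log(2\tau/\delta))$ iterations in exact arithmetic (see the end of A.6). These instances therefore separate CG from all sparse triangular approximations.

### 5.3 Random designs

The designs of Theorem 3 are constructed. With many factors and $p>N$, the same obstruction is typical.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$, a sufficiently large even $d$, and $K$ with $16d^2\le K\le d^3$. Consider $K$ crossed random intercepts, each given by an independent uniform partition of $N=dG$ observations into $G$ levels of size $d$. There is $\gamma>0$ such that, with probability tending to one as $G\to\infty$, conclusions (a) and (b) hold for $Q=I+\tau V^TV$ and all $\tau\ge1$.*

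### 5.4 Arbitrary algorithms

**Theorem 5.** *Fix a formula of type III and $a\ge1$. Suppose that some algorithm solves all its instances to accuracy $\delta$ in time $N^a\operatorname{polylog}(N\kappa_0/\delta)$, where $\kappa_0$ bounds the condition number of $Q$.*

*Let $H$ be any non-singular integer matrix with entries bounded by $h$ and condition number at most $\kappa_H$. Then, for any $f$, one can find $z$ with $\|Hz-f\|\le\delta\|f\|$ in time $n_H^a\operatorname{polylog}(n_Hh\kappa_H/\delta)$.*

*For the formulas in (2), it suffices that the algorithm handles $T=I$ and $\Omega=\tau I$.*

No nearly linear algorithm is known for general sparse systems.

**Remark 2.** With two factors, the nullity of $V$ is found by counting connected components. PPZ note that more factors call for a different notion of connectivity. Our reduction turns any integer matrix $H$ into a three-factor design with $\dim\ker V=\dim\ker H+3$. Computing this nullity is therefore as hard as computing the rank of a general sparse integer matrix.

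## 6 Application to posterior approximation

Theorem 3 also limits methods that use $LL^T$ directly as an approximate precision.

**Corollary 1.** *Let $\pi$ be a Gaussian distribution with precision $Q$ as in Theorem 3 or 4.*

*(i) Every distribution $\hat\pi$ that factorizes over a directed acyclic graph with at most $\gamma p^2-p$ edges satisfies*

$$\operatorname{KL}(\pi\,\|\,\hat\pi)\ge\frac{\gamma p}{2}\left\{\log(\gamma\tau p^{-\varepsilon})-1\right\}.$$

*(ii) Let $\hat\pi$ minimize $\operatorname{KL}(\hat\pi\,\|\,\pi)$ over Gaussians with precision $LL^T$, where $L$ has a prescribed triangular pattern with at most $\gamma p^2$ entries. Then, for some $v\ne0$,*

$$\operatorname{Var}_{\hat\pi}(v^T\theta)\le\frac{p^\varepsilon}{\gamma^2\tau}\operatorname{Var}_\pi(v^T\theta).$$

Part (i) covers Vecchia approximations with any ordering and any conditioning sets. Part (ii) covers the sparse-precision variational families of Tan and Nott (2018). The variance ratio in (ii) is the criterion studied by Goplerud, Papaspiliopoulos and Zanella (2024).

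## 7 Comparison with existing works

Guarantees for iterative methods in crossed models have mostly relied on balance or connectivity of the design. This is the case for backfitting (Ghosh, Hastie and Owen, 2022), collapsed Gibbs sampling (Papaspiliopoulos, Stumpf-Fétizon and Zanella, 2023) and CG (PPZ; Kündig and Sigrist, 2025). The linear cost for nested models is reviewed by Papaspiliopoulos et al. (2023).

The link between two-way models and Laplacian solvers is known in econometrics (Correia, 2017). Theorem 2 extends it to all formulas of type II, using the partial elimination algorithm of Durfee et al. (2017). Theorem 5 follows the approach of Kyng and Zhang (2017) and Ding et al. (2022), who proved that other structured systems are as hard as general ones. Our encoding by triangles is in the spirit of the latter paper.

For a prescribed sparsity pattern, the optimal Vecchia factor is well understood (Schäfer, Katzfuss and Owhadi, 2021; Kaminetz and Webber, 2026). Theorem 3 bounds what any pattern can achieve.

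The closest techniques are those of Kelner, Koehler, Meka and Rohatgi (2021, 2022), who use precision matrices built from expanders to obtain lower bounds for the preconditioned Lasso. Their erasure-robustness property plays the role of our Lemma 2, with a polynomial loss in place of $p^{\varepsilon/2}$. Their problem concerns sparse recovery and involves no elimination ordering.

## 8 Discussion

The classification concerns the worst case, and many particular designs of type III are easy. For type III formulas other than (2), our construction lets the prior precision vary between levels of the same term. The constants in the lower bounds are small, and we have run no numerical experiments.

Large values of $\tau$ are essential in Theorem 5. When $T=I$, $\Omega=\tau I$ and the covariates are bounded, dual coordinate ascent solves any instance in time $O(N(1+\tau))$, up to logarithmic factors (Shalev-Shwartz and Zhang, 2013).

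Two questions remain open. The first is whether the factor $s+1$ can be removed from the hypothesis of Theorem 3(b). The second is whether some designs force a polynomial number of actual CG iterations under every sparse triangular preconditioner.

## Appendix: Proofs

Constants $C$ may change from line to line. They never depend on the size of the design, on $\tau$, or on $L$.

### A.1 Proof of Theorem 1

Fix $\lceil G/4\rceil$ levels of the first factor and as many of the second. They span at least $G^K/16$ cells, which are all empty with probability at most $e^{-1.25G}$. For large $G$ there are $\binom{G}{\lceil G/4\rceil}^2\le e^{1.13G}$ such choices. With probability $1-e^{-\Omega(G)}$, every such pair of sets is therefore joined by an edge. Unobserved levels are treated here as isolated vertices.

Fix an ordering. Its chordal supergraph has a tree decomposition into cliques. Hence some clique $Z$ has the property that each component left by its removal contains at most $G/2$ levels of the first factor.

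Suppose that $|Z|\le G/4$. The components can be divided into two groups, each containing at least $G/4$ levels of the first factor. Indeed, if one component has at least $G/4$ such levels, take it alone. Otherwise add components until the count first reaches $G/4$. One group also contains at least $3G/8$ levels of the second factor. These have no edge to the other group, which is a contradiction.

Thus $|Z|>G/4$. The columns indexed by $Z$ have counts at least $|Z|,|Z|-1,\dots,1$, which gives both bounds.

For a general formula with crossed terms $S_k$ and $S_{k'}$, pick one variable in $S_k\setminus S_{k'}$ and one in $S_{k'}\setminus S_k$. Give them the two-factor design with cell probability $20/G$, and keep all other variables constant. The graph of $Q$ contains the same bipartite graph, and $N,p=\Theta(G)$ with high probability. ∎

### A.2 Proof of Theorem 2

We use the approximate partial Cholesky factorization of Durfee et al. (2017). Its input is the Laplacian $\mathcal G$ of a connected weighted graph with $M\le\operatorname{poly}(N)$ edges, a proper vertex subset $E$, and a constant $\rho>0$. In time $M\operatorname{polylog}N$ it returns:

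- an ordering of $E$;
- vectors $\ell_v$, for $v\in E$, supported on $v$, the later vertices of $E$, and the vertices outside $E$;
- a Laplacian $\mathcal G'$ on the complement of $E$.

With probability at least $1-N^{-3}$, the quadratic form $\sum_v\ell_v\ell_v^T+\mathcal G'$ is within a factor $e^{\pm\rho}$ of $\mathcal G$.

*1. Two chains.* Suppose first that the terms have no slopes, have positive prior precisions, and form two chains under inclusion. The *parent* of a level is the level it determines in the next smaller term of its chain. Levels of the smallest term in each chain have an extra vertex $o$ as their parent.

Set $\psi_o=0$. Let $\psi_v$ be the sum of $\theta$ over $v$ and its ancestors, with sign $+$ in the first chain and $-$ in the second. If $u_i$ and $v_i$ are the levels of observation $i$ in the largest terms of the two chains, then

$$\theta^TQ\theta=\sum_vT_{vv}\,(\psi_v-\psi_{\mathrm{parent}(v)})^2+\sum_i\Omega_{ii}\,(\psi_{u_i}-\psi_{v_i})^2.$$

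This is the Laplacian form of a connected graph. Eliminate the terms one at a time with the algorithm above, taking larger terms first in each chain, until only $o$ remains.

Each $\psi_v$ involves only $\theta_v$ and at most $K$ coefficients that come later in this ordering. The resulting factor is therefore also triangular in $\theta$, with at most $K+1$ times as many entries. It approximates $Q$ within $e^{\pm O(\rho)}$.

*2. Layers.* For a general formula, join two terms when they are crossed, and call the connected components *layers*.

A term outside a layer is comparable with all its members. It cannot lie above one member and below another. Otherwise the same would hold for two adjacent members, which would make them comparable. Hence the layers are totally ordered by inclusion.

For types I and II, Dilworth's theorem shows that each layer is either a single term or a union of two chains without slopes.

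*3. Induction on layers.* Call $Q$ *admissible* if $\theta^TQ\theta=\theta^TT\theta+\sum_i\varphi_i(\theta)$. Here $\varphi_i$ is a semidefinite quadratic form in the sum of the intercepts, and in the slopes, of the levels of observation $i$. The matrix (1) is admissible.

Write $\theta=(\theta_E,\theta_R)$, where $E$ indexes the top layer. Group the observations into *cells* according to their levels in all the remaining terms. Every level of the top layer belongs to a single cell. With $\Sigma$ denoting the Schur complement,

$$\theta^TQ\theta=\|\theta_E+X\theta_R\|_{Q_{EE}}^2+\|\theta_R\|_\Sigma^2 .$$

The matrix $Q_{EE}$ is block diagonal over cells. In cell $c$, the vector $X\theta_R$ equals $X_c\xi_c$, where $\xi_c$ lists the sum of the remaining intercepts and the remaining slopes of that cell. Thus $X_c$ has $O(1)$ columns, each of which solves a system in one block of $Q_{EE}$.

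If the layer is a single term, $Q_{EE}$ splits into blocks of bounded size. We then compute its factor $L_E$ and $\tilde X=X$ exactly, in time $O(N)$.

Otherwise, we obtain $L_E$ by applying Step 1 in each cell, and approximate the columns of $X_c$ by preconditioned CG. These columns have squared $Q_{EE}$-norm at most $\lambda_{\max}(Q)$, and $\Sigma\succeq\lambda_{\min}(Q)I$. So $O(\log(N\kappa_0))$ iterations give $\tilde X$ with

$$\|(\tilde X-X)\theta_R\|_{Q_{EE}}\le\rho\,\|\theta_R\|_\Sigma\quad\text{for all }\theta_R.$$

Define $Q'$ by substituting $\theta_E=-\tilde X\theta_R$ in $\theta^TQ\theta$. Then $Q'$ is admissible for the remaining terms, with one form per cell, and $\Sigma\preceq Q'\preceq(1+\rho^2)\Sigma$. Compute a factor $L'$ for $Q'$ recursively, and set

$$L=\begin{pmatrix}L_E&0\\ \tilde X^TL_E&L'\end{pmatrix}.$$

We have $\|L^T\theta\|^2=\|L_E^T(\theta_E+\tilde X\theta_R)\|^2+\|L'^T\theta_R\|^2$, which is within $e^{\pm O(\rho)}$ of $\theta^TQ\theta$. Each column of $L_E$ lies in one cell, so each column of $\tilde X^TL_E$ has $O(1)$ entries. A small constant $\rho$ proves the claim for type II. For type I, every step is exact. ∎

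### A.3 A criterion that covers all orderings

Write $m_s=p^{-1}\sum_{j>s}\mu_j^{-1}$. We identify $\mathbb R^P$ with the vectors supported on $P$.

**Lemma 1.** *Suppose that $Q$ has at most $r_0$ eigenvalues below $\lambda$, and let $b\in(0,1)$. Suppose that every ordering has a final segment $P$ and a subspace $\mathcal Z\subset\mathbb R^P$, of dimension at least $r_0+bp$, such that*

$$|\ell^Tz|\le\Lambda\,\|\ell\|_{Q^{-1}}\|z\|\qquad\text{for all }z\in\mathcal Z\text{ and all }\ell\in\mathbb R^P\text{ with }n_\ell\le bp. \tag{4}$$

*Then every triangular factor with $(s+1)n_L\le b^2p^2/16$ satisfies*

$$\mu_{p-r}\,m_s\ge \frac{b\lambda}{8\Lambda^2}\qquad\text{for all } r<bp/2.$$

*Proof.* Take $P$ and $\mathcal Z$ for the ordering of $L$. The columns $\ell_j$ of $L$ with $j\in P$ lie in $\mathbb R^P$. Call such a column *light* if it has at most $bp/(2s+2)$ entries, and *heavy* otherwise. There are at most $bp/8$ heavy columns. Since $n_L\ge p$, we also have $2s\le bp/8$.

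Guruswami and Sinop (2012, Theorem 1.1) show that every matrix has at most $2s$ columns whose span approximates it with squared Frobenius error at most twice that of the best rank-$s$ approximation. The squared singular values of $Q^{-1/2}L$ are the numbers $1/\mu_j$.

Apply their result to the light columns of $Q^{-1/2}L$. It selects at most $2s$ light columns. For every light $j$, it gives a vector $\ell_j'$, equal to $\ell_j$ minus a combination of the selected columns, such that

$$\sum_{j\text{ light}}\|\ell_j'\|_{Q^{-1}}^2\le2p\,m_s .$$

Each $\ell'_j$ lies in $\mathbb R^P$ and has at most $bp$ entries. By (4), the form $z\mapsto\sum_j(\ell_j'^Tz)^2$ has trace at most $2\Lambda^2pm_s$ on $\mathcal Z$. It is therefore at most $(8\Lambda^2m_s/b)\|z\|^2$ on a subspace of codimension at most $bp/4$. Impose also $\ell_j^Tz=0$ for the heavy and the selected columns. A subspace of dimension at least $r_0+bp/2$ remains.

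By back substitution, extend each $z$ in this subspace to the vector $\theta$ with $\theta_P=z$ and $\ell_j^T\theta=0$ for all $j\notin P$. Then

$$\|L^T\theta\|^2=\sum_{j\text{ light}}(\ell_j'^Tz)^2\le(8\Lambda^2m_s/b)\,\|\theta\|^2 .$$

Among these $\theta$, a subspace of dimension at least $bp/2$ also satisfies $\theta^TQ\theta\ge\lambda\|\theta\|^2$. The Courant–Fischer theorem gives the claim. ∎

### A.4 Two lemmas on expanders

Put $q=2/(1+\varepsilon)\in(1,2)$. For a set $S$ of rows of a matrix, let $\Gamma(S)$ be the set of columns in which they have non-zero entries. We call these columns their *neighbours*.

Part (i) below is the closure argument used in proof complexity (Alekhnovich and Razborov, 2001). Part (ii) adapts the restricted isometry arguments of Berinde et al. (2008), Allen-Zhu et al. (2016) and Guruswami et al. (2022).

**Lemma 2.** *Let $W$ have entries in $\{0,\pm1\}$, with exactly $\Delta$ non-zeros per row and at most $d$ per column. Suppose that, for some $\nu\ge2$,*

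$$|\Gamma(S)|\ge(\Delta-3)|S|\qquad\text{whenever }|S|\le\nu. \tag{5}$$

*(i) Every set $J$ of at most $\nu/2$ columns has a* closure*. This is a set $S$ of at most $|J|$ rows such that every other row has at most three neighbours in $\bar J=J\cup\Gamma(S)$.*

*(ii) Let $u$ have at most $\nu$ non-zeros. Suppose that each row in its support has at least $t\ge3+12d^{q-1}$ neighbours in a column set $R$. Then $\|u\|\le|R|^{\varepsilon/2}\,\|(W^Tu)_R\|$.*

*Proof.* (i) Starting from $S=\emptyset$, repeatedly add a row with at least four neighbours in $J\cup\Gamma(S)$. As long as $|S|\le\nu$,

$$(\Delta-3)|S|\le|J\cup\Gamma(S)|\le|J|+(\Delta-4)|S|.$$

The process therefore stops with $|S|\le|J|$.

(ii) Order the support by decreasing $|u_i|$. Let $b_i$ count the neighbours of row $i$ that are also neighbours of an earlier row. By (5), $\sum_{i\le j}b_i\le3j$ for every $j$. Summation by parts gives $\sum_ib_i|u_i|^q\le3\|u\|_q^q$.

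Write $(W^Tu)_R=v+v'$, where $v$ keeps in each column only the contribution of the earliest row. Then $\|v\|_q^q\ge(t-3)\|u\|_q^q$. Hölder's inequality gives $\|v'\|_q^q\le3d^{q-1}\|u\|_q^q$. Since $4^{1/q}\ge2$, it follows that $\|(W^Tu)_R\|_q\ge\|u\|_q\ge\|u\|$. Finally, $\|\cdot\|_q\le|R|^{\varepsilon/2}\|\cdot\|$ on $\mathbb R^R$. ∎

We now construct the system behind Theorem 3. Fix $\Delta\ge19$ with $\Delta\ge6+12\Delta^{q-1}$.

There is $\beta\in(0,1)$ such that, for all large even $n$, some $(\Delta-1)$-regular graph on $n$ vertices has the following property: every set $S$ of at most $\beta n$ vertices has at least $(\Delta-4)|S|$ neighbours outside $S$ (Hoory, Linial and Wigderson, 2006, Theorem 4.16).

Orient its edges arbitrarily. Let $W$ be the identity plus the skew-symmetric signed adjacency matrix. Then (5) holds with $d=\Delta$ and $\nu=\beta n$. Moreover $\|W\|\le\Delta$, and skew-symmetry gives $\|W^{-1}\|\le1$.

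Let $m$ be a constant dividing $n$, and split the rows into $n/m$ blocks of size $m$. Put $h=\lceil4/\beta\rceil$. For $g\in\{1,\dots,h\}^n$, define the $n\times(n/m)$ matrix $F$ by $F_{ij}=g_i$ if row $i$ is in block $j$, and $F_{ij}=0$ otherwise. Set

$$H=(W,\ -F),\qquad\text{so that}\qquad\ker H=\{(x,y):Wx=Fy\}. \tag{6}$$

The kernel has dimension only $n/m$. The next lemma shows that sparse relations that nearly hold on it can nevertheless be explained by few rows.

**Lemma 3.** *For each $m$ there are $\sigma,C>0$ such that, for large $n$, some $g$ has the following property. Let $J$ be a set of at most $\beta n/2$ columns of $W$, with closure $S$. Let $(a,a')$ have at most $\sigma n$ non-zeros, with $a$ supported in $J$. If*

$$|a^Tx+a'^Ty|\le\zeta\,\|(x,y)\|\quad\text{on }\ker H,$$

*then $a$ is within distance $Cn^{\varepsilon/2}\zeta$ of the span of the rows of $W$ indexed by $S$.*

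*Proof.* Choose the $g_i$ independently and uniformly. Say that block $j$ *cancels* for $u\in\mathbb R^n$ if

$$|(F^Tu)_j|<\tfrac12\max_{i\in\text{block }j}|u_i|.$$

For fixed $u$ this has probability at most $1/h$. To see this, condition on all coefficients except the one that multiplies a largest entry of the block. At most one of its values leads to cancellation.

Let $s_0=\lfloor\sigma n\rfloor$ and $\mathcal U=\{W^{-T}a:n_a\le s_0\}$. Given $g$, the set of cancelling blocks is determined by the signs of the $2n$ linear forms $(F^Tu)_j\pm u_i/2$, for $i$ in block $j$. On a space of dimension $s_0$, these forms have at most $\sum_{i\le s_0}2^i\binom{2n}{i}\le(4en/s_0)^{s_0}$ sign patterns. There are at most $(en/s_0)^{s_0}$ supports to consider. Hence at most $M=(2en/s_0)^{2s_0}$ sets of cancelling blocks occur over $\mathcal U$.

The blocks are independent. Symmetrization and the maximal inequality for $M$ Rademacher sums give

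$$\mathbb E\,\sup_{u\in\mathcal U}\#\{\text{cancelling blocks}\}\le\frac{n}{mh}+2\sqrt{2(n/m)\log M}.$$

For a small enough $\sigma\le\beta/(2m)$, the right side is at most $\beta n/(2m)$. Fix $g$ for which the supremum is at most this value.

Given $(a,a')$, set $u=W^{-T}a$. Testing the hypothesis on $(W^{-1}Fy,y)$ gives $\|F^Tu+a'\|\le C\zeta$. Let $U$ be the union of the blocks that cancel or have $a'_j\ne0$. Then $|U|\le\beta n$, and

$$\|u_{U^c}\|\le2\sqrt m\,\|F^Tu+a'\|\le C\zeta.$$

Write $u=u_S+u'+u''$, where $u'$ is the part on $U\setminus S$ and $u''$ is the part outside $U\cup S$. Outside $\bar J$, both $a=W^Tu$ and $W^Tu_S$ vanish. Thus $W^Tu'=-W^Tu''$ there.

Apply Lemma 2(ii) with $R=\bar J^c$ and $t=\Delta-3$. It gives $\|u'\|\le Cn^{\varepsilon/2}\zeta$. Therefore $\|a-W^Tu_S\|\le\Delta(\|u'\|+\|u''\|)\le Cn^{\varepsilon/2}\zeta$. ∎

### A.5 Encoding a linear system in a design

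**Lemma 4.** *Fix a formula of type III. Let $H$ be an integer matrix with entries bounded by $h$ and no zero row or column. In time $O(n_H\log2h)$ one can construct a design with bounded covariates and $N,p=O(n_H\log 2h)$, with the following properties.*

*The coefficients are divided into* inputs *(one per column of $H$),* auxiliaries *and* idle *coefficients. The input and auxiliary columns of $V$ form a matrix*

$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad H=A_{21}-A_{22}A_{12}^{-1}A_{11},$$

*where $A_{12}$ is unit triangular. Moreover:*

1. *Auxiliaries and observations are divided into one group per row $H_i$, of size $O(n_{H_i}\log2h)$. Apart from idle coefficients, the observations of a group involve only its own auxiliaries and the inputs in the support of $H_i$.*
2. *The entries of $A_{12}^{-1}$ are $O(h)$. Those of $A_{12}^{-1}A_{11}$ are integers of size $O(h)$.*
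3. *For the formulas in (2), there are at most four idle coefficients.*

*Proof.* Compute each $(Hz)_i$ by its own sequence of gates $z^{\mathrm{new}}=\pm z'\pm z''$. The operands are inputs, earlier gates or zero. To do so, double each input repeatedly and accumulate according to the binary digits of its coefficient. Call the inputs and gates *registers*. Changing one register by $1$ changes any later register by $O(h)$.

We represent each gate by $O(1)$ observations. With the idle coefficients at zero, setting the predictor of each such observation to zero will determine one new auxiliary, which appears in it with coefficient $1$. These observations form the first block row of $A$. For each $i$, one further *output* observation will have predictor $(Hz)_i$. The identity for $H$ and properties 1 and 2 then follow from the construction.

*Case 1: $S_1,S_2,S_3$ are pairwise crossed.* Any collection of triangles in a properly three-coloured graph can serve as the observations, with the edges as the levels of these three terms.

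To see this, take a triangle $(v_1,v_2,v_3)$, where $v_j$ has colour $j$. Give each variable, as its value, the tuple of those $v_j$ for which the variable is not in $S_j$. The variables of $S_k$ never record $v_k$. For $j\ne k$, one of them records $v_j$, because $S_k\not\subset S_j$. The level of term $k$ is therefore the edge opposite $v_k$.

Take one edge for each register, one triangle for each gate equation $\pm z'\pm z''-z^{\mathrm{new}}=0$, and one triangle for each output. Let these all be vertex-disjoint. Assign each occurrence of a register in an equation or output to a separate edge of the corresponding triangle.

Join that edge to the edge of the register by a *strip*. A strip has cyclically coloured vertices $v_0,\dots,v_{t+1}$ and triangles $v_jv_{j+1}v_{j+2}$. Here $v_0v_1$ is the register, $v_tv_{t+1}$ is the assigned edge, and the other vertices are new. The intercepts of the edges $v_jv_{j+1}$ are inputs or auxiliaries. All other coefficients of the model are idle.

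The equations of a strip copy the register with sign $(-1)^t$. Choose $t\in\{6,\dots,11\}$ so that $t \bmod 3$ matches the colours and $t\bmod2$ gives the required sign. For each gate, read the operand strips forwards, then its triangle, then the strip of its result backwards. Read output strips forwards. This order makes $A_{12}$ unit triangular.

For three crossed factors, merge the idle levels of each factor into a single level. Together with the global intercept, this leaves four idle coefficients.

*Case 2: a term $S_k$ with a slope is crossed with $S_{k'}$.* Vary one variable of $S_k\setminus S_{k'}$ and one of $S_{k'}\setminus S_k$, and keep the others constant. Registers are intercepts of term $k'$, and one idle level of that term represents zero.

Take a new level of term $k$, with intercept $a$ and slope $b$. Give it three observations with predictors

$$a+z_1,\qquad a+b+z_2,\qquad a+wb+z_3 .$$

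These determine in turn $a=-z_1$, $b=z_1-z_2$ and $z_3=(1-w)z_1+wz_2$.

With $z_1=0$ and $w=\pm2$, this produces $\pm2z_2$. With $w=1/2$, it produces an average. Two scalings and one average implement a gate, and all values are integer combinations of the inputs. To output $z$, use the predictors $a+z$, $a+b$ and $a+2b$, the last being the output observation.

All unused coefficients are idle. For the second formula in (2), only the zero level and the global intercept are idle. ∎

Let $B$ map $z$ to the coefficient vector with inputs $z$, auxiliaries $-A_{12}^{-1}A_{11}z$ and idle coefficients zero. Then

$$VBz=(0,Hz). \tag{7}$$

Also, for any inputs $z$ and auxiliaries $w$,

$$A(z,w)=(\rho_1,\rho_2)\quad\Longrightarrow\quad Hz=\rho_2-A_{22}A_{12}^{-1}\rho_1. \tag{8}$$

### A.6 Proof of Theorem 3

Apply Lemma 4 to the matrix (6), with $g$ chosen as in Lemma 3. The constant $m$ is fixed in Step 4. We have $N,p=\Theta(n)$. The matrices $A$, $A_{12}^{-1}$ and $B$ have bounded entries and boundedly many non-zeros in each row and column, so their norms are bounded.

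For the formulas in (2), take $T=I$. Otherwise take $T_{vv}=\tau N$ for idle coefficients and $T_{vv}=1$ for the rest.

*1. The spectrum of $Q$.* The rows of $V$ have $O(1)$ entries, so $Q\preceq C\operatorname{Diag}(Q)$. Also $Q\succeq T$, and $T_{vv}/Q_{vv}\ge1/(C\tau)$ for all but at most four coefficients. This proves (a).

Write the inputs as $z=(x,y)$. If $y=0$, then (8) and $\|W^{-1}\|\le1$ give $\|x\|\le C\|A(z,w)\|$. Since $w=A_{12}^{-1}(\rho_1-A_{11}z)$, the same bound holds for $\|w\|$.

The idle columns of $V$ form a matrix of squared norm $O(N)$, which the prior precision $\tau N$ controls. When $T=I$, we instead set the idle coefficients to zero. In both cases, $\theta^TQ\theta\ge\tau\|\theta\|^2/C$ on a subspace of codimension at most

$$r_0=n/m+4 .$$

By (7), we also have

$$\|Bz\|_Q=\|Bz\|\le C\|z\|\qquad\text{for }z\in\ker H. \tag{9}$$

*2. Choice of the final segment.* We first modify $B$. Whenever the $x$-part of one of its rows is a non-zero multiple $\lambda W_i$ of a row of $W$, subtract $\lambda H_i$ from that row. This does not change $Bz$ on $\ker H$. Every row of $B$ now has at most $\Delta+2$ non-zeros.

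Let $B^x$ be the $x$-part of $B$. Call a coefficient *live* if its row in $B^x$ is non-zero. Live rows are integer vectors with at most $\Delta$ non-zeros, and none is a multiple of a row of $W$. The $n$ inputs $x_j$ are live.

By Lemma 4, the entries and column counts of $B^x$ are bounded by a constant $C_0$ that **does not depend on $m$**. This is because $x_j$ occurs in only $\Delta$ rows of $H$, and $h$ does not depend on $m$.

Fix an ordering. Let $P$ be a final segment containing exactly $k=\lfloor\beta n/(2\Delta)\rfloor$ live coefficients. Let $J$ be the union of the supports of their rows in $B^x$, and let $S$ be a closure of $J$. Then $|S|\le|J|\le\beta n/2$. Write $W_S$ and $B^x_P$ for the submatrices with rows in $S$ and in $P$.

*3. The segment has large rank.* Let $k_0$ be the dimension spanned by the rows of $B^x_P$ modulo the row space of $W_S$. We claim that

$$k_0\ge k/(2C_0\Delta^4). \tag{10}$$

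Choose $k_0$ rows that form a basis modulo that space. Let $J_0$ be the union of their supports, and let $S_0'$ be a closure of $J_0$. Then $\bar J_0=J_0\cup\Gamma(S_0')$ has at most $2\Delta^2k_0$ elements.

Every live row $v$ of $B^x_P$ equals $W^Tu$, for some $u$ supported in $S$, plus a vector supported in $J_0$. Put $U=\operatorname{supp}(u)\setminus S_0'$. Outside $\bar J_0$ we have $v=W^Tu_U$.

By (5), at least $2|\Gamma(U)|-\Delta|U|\ge(\Delta-6)|U|$ columns are neighbours of exactly one row of $U$. At most $3|U|$ of them lie in $\bar J_0$, and $v$ is non-zero at the others. Thus $(\Delta-9)|U|\le\Delta$, which forces $|U|\le1$.

If $U$ is empty, then $v$ is supported in $\bar J_0$. If $U=\{i\}$, then the support of $v$ meets $\Gamma(\{i\})$, and $v-u_iW_i$ is a non-zero vector supported in $\bar J_0$.

In either case, the support of $v$ contains a column that shares a row of $W$ with some column of $\bar J_0$, possibly itself. There are at most $\Delta^2|\bar J_0|$ such columns, and each occurs in at most $C_0$ live rows. This proves (10).

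*4. From rank to singular values.* We use an integrality argument due to Lück (1994). Stack $W_S$ and $B^x_P$ into an integer matrix $Y$. Its rank is $|S|+k_0$, and $\|Y\|\le C_1$ for some $C_1>1$ independent of $m$.

The product of the non-zero eigenvalues of $Y^TY$ is a positive integer. If $j$ non-zero singular values of $Y$ are below $\eta<1$, it follows that $\eta^jC_1^n\ge1$. By (10), a small constant $\eta$ ensures that $j\le k_0/2$.

Hence $\|Yx\|\ge\eta\|x\|$ on a subspace of dimension at least $|S|+k_0/2$. Intersecting it with $\ker W_S$ gives a subspace $\mathcal X$ such that

$$\dim\mathcal X\ge k_0/2\ge c_1n,\qquad W_Sx=0,\qquad\|B^x_Px\|\ge\eta\|x\|\quad(x\in\mathcal X).$$

The constant $c_1>0$ does not depend on $m$. We now fix $m=\lceil2/c_1\rceil$. Then $\mathcal Z=B^x_P\mathcal X$ has dimension at least $r_0+bp$, for a small constant $b>0$ and all large $n$. Decrease $b$ so that also $(\Delta+2)bp\le\sigma n$.

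*5. Verification of (4).* Let $\ell\in\mathbb R^P$ have at most $bp$ non-zeros, and write $B^T\ell=(a,a')$. This vector has at most $\sigma n$ non-zeros, and $a$ is supported in $J$. By (9) and the Cauchy–Schwarz inequality,

$$|\ell^TBz|\le C\|\ell\|_{Q^{-1}}\|z\|\qquad\text{on }\ker H.$$

Lemma 3 places $a$ within $Cn^{\varepsilon/2}\|\ell\|_{Q^{-1}}$ of the row space of $W_S$, which is orthogonal to $\mathcal X$. For $x\in\mathcal X$, therefore,

$$|\ell^TB^x_Px|=|a^Tx|\le C\eta^{-1}n^{\varepsilon/2}\,\|\ell\|_{Q^{-1}}\,\|B^x_Px\|.$$

Lemma 1 applies with $\lambda=\tau/C$ and $\Lambda=Cp^{\varepsilon/2}$. It gives the second inequality in (3). The first holds because $m_s\le1/\mu_{s+1}$. ∎

*The claim on CG in Remark 1.* Let $T=I$. By (7), the eigenvalue $1$ of $Q$ has multiplicity at least $n/m$. By Step 1, at most four further eigenvalues lie below $\tau/C$. Since $\|A\|\le C$, at most four lie above $C\tau$.

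Take the product of the factors $1-t/\lambda$ over these at most nine values $\lambda\ge1$. It vanishes at each of them and is at most $(C\tau)^9$ in modulus on $[\tau/C,C\tau]$. Multiply it by a Chebyshev residual polynomial of degree $O(\log(2\tau/\delta))$ for that interval. The result equals $1$ at zero and is at most $\delta$ in modulus on the spectrum, as required.

### A.7 Proof of Theorem 4

Part (a) follows as in Step 1 above, with the global intercept as the only exceptional coefficient.

Write $V=(\mathbf 1,Z)$ and $\alpha=2\log K/d$. For large $d$ we have $\alpha\le1/4$. We first show that three properties hold with probability tending to one.

*1. The matrix $Z$ satisfies (5), with $\Delta=K$ and $\nu=\beta N$ for some $\beta>0$.* Reveal the levels of $j\le N/2$ given rows one at a time. Each repeats an earlier level with conditional probability at most $2dj/N$. Some set of $j$ rows therefore has at least $3j$ repeats with probability at most

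$$(eN/j)^j\,2^{Kj}\,(2dj/N)^{3j}.$$

For small $\beta$, the sum over $1\le j\le\beta N$ tends to zero.

*2. Every set of $\lceil\alpha N\rceil$ rows has a neighbour in every set of $j=\lceil N/4\rceil$ columns.* A given pair of sets fails with probability at most $(1-\alpha)^{dj}\le K^{-2j}$. For large $d$, the number of pairs is at most $2^N(4eK/d)^j\le K^j$.

*3. We have $ZZ^T\succeq(K/2)I$.* A clique of even size $d$ decomposes into $d-1$ perfect matchings. Hence $ZZ^T-KI$ is a sum of $d-1$ matrices, each distributed as the adjacency matrix of $K$ independent uniform perfect matchings.

Friedman (2008) shows that, for any fixed $\rho>0$, the non-trivial eigenvalues of such a matrix are at most $2\sqrt{K-1}+\rho$ in modulus, with probability tending to one. Thus $\lambda_{\min}(ZZ^T)\ge K-2d\sqrt K\ge K/2$. In particular, $Q$ has at most $r_0=p-N$ eigenvalues below $\tau$.

Now fix an ordering. Let $R$ consist of the first $N/2$ columns of $Z$, and let $P$ be the final segment that follows them. Put $t=1/(5\alpha)$. Repeatedly delete a row that has fewer than $t$ remaining neighbours in $R$, together with those neighbours.

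If $\lceil\alpha N\rceil$ rows were deleted, at least $\lceil N/4\rceil$ columns of $R$ would remain, none of them adjacent to a deleted row. This contradicts property 2. So the set $D$ of deleted rows has at most $N/4$ elements. The surviving columns $R'$ have no neighbours in $D$, and every other row has at least $t$ neighbours in $R'$. For large $d$, we have $t\ge3+12d^{q-1}$.

Let $\mathcal Z$ consist of the vectors in $\mathbb R^P$ that have zero global intercept and are orthogonal to the rows in $D$. Its dimension is at least $r_0+N/4-1$.

Take $\ell\in\mathbb R^P$ with at most $\beta N/2$ non-zeros, and let $a$ be $\ell$ without its intercept entry. Since $\|(0,x)\|_Q=\|x\|$ on $\ker Z$, we can write

$$a=Z^Tu+f,\qquad\|f\|\le\|\ell\|_{Q^{-1}}.$$

Let $J$ be the support of $a$, let $S$ be a closure of $J$, and let $u'$ be the part of $u$ outside $S$. Outside $\bar J$ we have $Z^Tu'=-f$.

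The submatrix of $Z$ with rows outside $S$ and columns in $\bar J$ has at most three ones per row and $d$ per column. Its squared norm is therefore at most $3d$. Property 3 gives $(K/2-3d)\|u'\|^2\le\|f\|^2$.

Let $u''$ be the part of $u$ on $S\setminus D$. On $R'$ we have $Z^Tu''=-f-Z^Tu'$. Lemma 2(ii) gives $\|u''\|\le Cp^{\varepsilon/2}\|f\|$.

Hence $a$ is within $Cp^{\varepsilon/2}\|\ell\|_{Q^{-1}}$ of the span of the rows in $D$. This proves (4) for a small constant $b$, and Lemma 1 gives (b). ∎

### A.8 Proof of Theorem 5

Encode $H$ by Lemma 4. Take $T_{vv}=\tau N$ for idle coefficients and $T_{vv}=1$ otherwise. Put $\Omega=\tau I$, $\bar f=(0,f)$ and $b=\tau V^T\bar f$. Then

$$\Phi(\theta):=\theta^TT\theta+\tau\|V\theta-\bar f\|^2=\min\Phi+\|\theta-Q^{-1}b\|_Q^2 .$$

Since $\|H\|\ge1$, we have $\|H^{-1}\|\le\kappa_H$. By (7), $\min\Phi\le\|BH^{-1}f\|^2\le M\|f\|^2$, where $M$ is polynomial in $n_H$, $h$ and $\kappa_H$. Also $\|Q^{-1}b\|_Q^2\le\Phi(0)=\tau\|f\|^2$.

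A solution $\tilde\theta$ of accuracy $\tau^{-1/2}$ therefore satisfies $\Phi(\tilde\theta)\le(M+1)\|f\|^2$. Its idle coefficients contribute to $V\tilde\theta$ a vector of squared norm at most $C\Phi(\tilde\theta)/\tau$. Its inputs and auxiliaries thus satisfy

$$\|A(z,w)-\bar f\|^2\le C(M+1)\|f\|^2/\tau .$$

By (8), a value of $\tau$ polynomial in $n_H$, $h$, $\kappa_H$ and $1/\delta$ gives $\|Hz-f\|\le\delta\|f\|$. The condition number of $Q$ is $O(\tau N)$, which gives the stated running time.

For the formulas in (2), take $T=I$. The bound on $\Phi(\tilde\theta)$ is unchanged, and we remove the idle coefficients as follows.

- *Three factors.* Add one observation on the three idle levels, with response zero, and let $\eta_*$ be its fitted value. Subtract from each level the idle level of its factor. The resulting inputs and auxiliaries satisfy $(V\tilde\theta)_i=(A(z,w))_i+\eta_*$ on the original observations. This increases the residual by a factor of at most $1+\sqrt N$. The same identity, applied to any encoded $H$, proves the formula for $\dim\ker V$ in Remark 2.
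- *One slope.* Subtract the coefficient of the zero level from every register. Add that coefficient and the global intercept to every intercept of the other term. Then $V\tilde\theta=A(z,w)$.

In both cases we conclude as before. ∎

### A.9 Proof of Corollary 1

(i) For a given directed acyclic graph, the divergence is minimized by the product of the conditional distributions of $\pi$ given the parents. This product is Gaussian, with the mean of $\pi$ and precision $LL^T$, where $L$ is triangular and $n_L\le\gamma p^2$.

Each column of $L$ represents a standardized regression residual. Hence $\operatorname{tr}(L^TQ^{-1}L)=p$, that is, $m_0=1$. By (3), at least $\gamma p$ of the $\mu_j$ are at least $\gamma\tau p^{-\varepsilon}$. The claim follows from

$$\operatorname{KL}(\pi\,\|\,\hat\pi)=\tfrac12\sum_j\left(\mu_j^{-1}-1+\log\mu_j\right),$$

in which every summand is non-negative.

(ii) Optimality under rescaling of $L$ gives $\sum_j\mu_j=p$. Thus $\mu_{p-\lfloor\gamma p\rfloor}\le1/\gamma$. By (3), $1/\mu_1\ge m_0\ge\gamma^2\tau p^{-\varepsilon}$. Finally, $\mu_1$ is the minimum over $v\ne0$ of $\operatorname{Var}_{\hat\pi}(v^T\theta)/\operatorname{Var}_\pi(v^T\theta)$. ∎
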